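# What Rotation Buys the Delta Rule: A Structure Theorem for One-Layer Group Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary-state Gated DeltaNet (Rose-GDN) adds input-dependent rotations to the delta rule so as to avoid several delta steps per token. We study when this substitution succeeds. One Rose-GDN layer with a single delta step and a three-token window tracks every finite *metabelian* group, although no fixed number of rotation-free steps can do so with that window. We then prove a converse for every recurrence whose transitions are commuting matrices plus a rank-$K$ correction, at any width and with any number of heads. If such a layer tracks a finite group with bounded states and a decoding margin, the group divides a product of two groups. One is tracked by $O(K)$ rotation-free steps, and the other has a nilpotent commutator subgroup. Primitive permutation groups therefore obey a dichotomy: either the group is metabelian and two steps suffice, or rotations save at most an absolute constant factor. The same results determine the optimal number of steps, up to a constant factor, for every group with trivial Frattini subgroup.

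## 1 Introduction

Group word problems are the standard test of state tracking in linear recurrent networks (Merrill et al., 2024; Grazzi et al., 2025). DeltaProduct solves any of them in one layer, provided it applies enough generalized Householder factors per token (Siems et al., 2025). Each factor costs a delta step, and the number of steps grows with the group.

Several recent architectures try to replace these steps by a cheaper component. Rose-GDN uses input-dependent planar rotations (Anonymous, 2026), Semidirect Fourier Delta Attention uses complex phases (Zhang, 2026), and Complex KDA uses signed diagonal gates (Siems et al., 2026). In each case the transition is a member of a commuting family plus a low-rank correction.

Commuting transitions alone are well understood: one complex diagonal layer tracks exactly the abelian groups (Shakerinava et al., 2026). Much less is known about their interaction with the correction. The one-layer theorem for Rose-GDN covers abelian groups, and its construction keeps the rotations and the delta rule in separate subspaces. This leaves the motivating question open. *For which groups can rotations replace delta steps?*

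Our contributions are as follows.

- **Rotations can replace arbitrarily many steps.** A rotation acts as a pointer that selects where a delta step is applied. With this mechanism, one layer tracks every finite metabelian group at constant cost in steps. Without rotations, the affine maps modulo a prime $p$ already need $\Omega(p)$ steps.
- **A structure theorem for all commuting-plus-low-rank layers.** Apart from a factor with nilpotent commutator subgroup, every tracked group can be tracked by dense heads of dimension proportional to the rank. For perfect groups and non-metabelian primitive groups, no commuting gate saves more than a constant factor. The proof does not use the classification of finite simple groups.
- **Commutativity is the obstruction.** One fixed coupling between the rotation planes lets a layer with a two-token window track every finite group without any delta step.

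**Organization.** Section 2 fixes the model, and Section 3 describes the pointer mechanism. Section 4 states the results. Sections 5 and 6 discuss earlier work and limitations. The appendices contain the proofs.

**Notation.** States are row vectors, and maps act on the right. Bold capitals denote matrices, and $\|\cdot\|_F$ is the Frobenius norm. In a group, $e$ is the identity, $[x,y]=x^{-1}y^{-1}xy$, $G'=[G,G]$, $G''=(G')'$, and $Z(G)$ is the centre. We track $g_t=x_1\cdots x_t$. Inverting all letters converts this to the opposite order.

## 2 Background

### 2.1 Linear Recurrent Neural Networks

A *layer* consists of finitely many heads of arbitrary dimensions. Each head has a fixed initial state and its own recurrence

$$\mathbf h_t=\mathbf h_{t-1}\mathbf T(\omega_t)+\mathbf b(\omega_t),\qquad \omega_t=(x_{t-w+1},\dots,x_t). \tag{1}$$

The *window* $w$ models a short convolution, and $w=1$ means that there is none. We put $x_s=e$ for $s\le0$. The parameters may be arbitrary functions of the window. A matrix memory with $d_v$ rows counts as $d_v$ heads with the same transitions.

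### 2.2 State Tracking

As in Anonymous (2026), the alphabet is the whole finite group $G$ and arithmetic is exact. A layer *tracks* $G$ if both of the following hold.

1. Its reachable joint states form a bounded set.
2. For some $\varepsilon>0$, any two words with different products and the same final window lead to joint states at distance at least $\varepsilon$.

This includes every layer with finitely many reachable states from which a decoder recovers $g_t$. All our constructions are of that finite-state kind, and their decoders use only the state and the current token. A generic fixed query separates the finitely many states of a head, so the usual query readout suffices. Some restriction on decoding is necessary, since one real number can store an entire input.

A group $G$ *divides* $H$ if it is a quotient of a subgroup of $H$. The groups tracked by a given type of layer are closed under subgroups, quotients and finite direct products. One restricts the alphabet, chooses a preimage of each letter, or runs heads in parallel, respectively.

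The *degree* $\deg G$ is the least $n\ge1$ such that $G$ divides a finite direct product of finite subgroups of $O(n)$. It measures the head dimension needed by dense orthogonal transitions. Abelian groups have degree at most two.

A group is *metabelian* if $G''$ is trivial, *perfect* if $G'=G$, and *primitive* if it has a faithful primitive permutation action.

## 3 Rotation as a Pointer

### 3.1 Formulation

**Definition 1 (Three types of layer).** *A layer is* rotary with $K$ steps *if every transition has the form*

$$\mathbf T=\alpha\prod_{i=1}^{K}(\mathbf I-\beta_i\mathbf k_i\mathbf k_i^\top)\,\mathbf R^\top, \tag{2}$$

*where $\alpha\in[0,1]$, $\beta_i\in[0,2]$, the keys $\mathbf k_i$ are unit column vectors, and $\mathbf R$ is a block-diagonal matrix of planar rotations. It is* rotation-free *if always $\mathbf R=\mathbf I$.*

*A layer is* commuting-plus-rank-$K$ *if, in each head, $\mathbf T(\omega)=\mathbf D(\omega)+\mathbf L(\omega)$, where the matrices $\mathbf D(\omega)$ commute with one another and $\operatorname{rank}\mathbf L(\omega)\le K$.*

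Rose-GDN is rotary with one step, and Gated DeltaProduct is rotation-free. Both are commuting-plus-low-rank, as are Mamba-3 (Lahoti et al., 2026), RWKV-7 (Peng et al., 2025) and the other architectures named in Section 1. The third type places no restriction on norms, symmetry or writes. Our constructions use only $\alpha=1$, $\beta_i\in\{0,2\}$ and zero writes.

An orthogonal matrix $\mathbf O$ is a product of $\operatorname{rank}(\mathbf O-\mathbf I)$ reflections. Hence a rotation-free layer with $\deg G$ steps tracks $G$ (Grazzi et al., 2025; Siems et al., 2025). This is the baseline that rotations should improve.

### 3.2 The Lamplighter Head

A delta step cannot read the state of its own layer. The following lemma shows that it can nevertheless be conditioned on an abelian part of that state, provided the conditioning is sparse.

**Lemma 1.** *Let $A$ be a finite abelian group, let $a:G\to A$ be any map, and put $\varphi_t=\sum_{s\le t}a(x_s)$. Let $\Lambda\le O(n)$ be finite, and let $\lambda:A\times G^w\to\Lambda$ satisfy*

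$$\sum_{b\in A}\operatorname{rank}\big(\lambda(b,\omega)-\mathbf I\big)\le K\qquad\text{for every }\omega. \tag{3}$$

*Then two finite-state rotary heads with $K$ steps determine $\varphi_t$ and the ordered product $\prod_{s\le t}\lambda(\varphi_{s-1},\omega_s)$. Their rotation angles depend only on the current token.*

The head keeps one cell for each possible value of the pointer. The delta steps modify a few cells, and the rotation then shifts all cells. Only the modifications have to be paid for. Appendix B gives the details.

## 4 State-tracking Capabilities

Table 1 summarizes the results.

**Table 1:** Delta steps per token for one layer with $w=1$. Width and number of heads are unrestricted. The first row is known (Anonymous, 2026; Siems et al., 2025), as is the upper bound $\deg G$.

| Group $G$ | With rotations | Without rotations |
|---|---|---|
| Abelian | $0$ | at most $2$ |
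| Metabelian | at most $2$ | unbounded |
| Affine maps modulo a prime $p$ | at most $2$ | at least $(p-1)/4$ |
| Not metabelian, least prime divisor $p$ | at least $p/8$ | at least $p/8$ |
| Perfect | $\Theta(\deg G)$ | $\Theta(\deg G)$ |
| Primitive, not metabelian | $\Theta(\deg G)$ | $\Theta(\deg G)$ |

### 4.1 What Rotations Add

Let $\mathrm{AGL}(1,p)$ be the metabelian group of maps $z\mapsto uz+v$ modulo a prime $p$, with $u\neq0$.

**Theorem 1 (Tracking with a pointer).** *Let $G$ be a finite group.*

1. *If $G'$ is nilpotent of class at most $c$, a rotary layer with $c\cdot\deg G'$ steps and $w=1$ tracks $G$. In particular, two steps suffice for every metabelian group.*
2. *If $G$ is metabelian, one Rose-GDN layer, with a single step and $w=3$, tracks $G$.*
3. *A rotation-free layer with $K$ steps and window $w$ that tracks $\mathrm{AGL}(1,p)$ satisfies $Kw\ge(p-1)/4$.*

The pointer follows a walk on the abelian group $G/G'$. For metabelian $G$, the product is determined by the endpoint and the number of traversals of each edge, modulo the exponent of $G'$. Incrementing such a count takes two reflections.

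To manage with one reflection, we count only the positions where the letter changes. Occurrences of a fixed pair of distinct letters cannot overlap, so each has two time steps available. The window of three is shorter than the width-four convolution in the experiments of Anonymous (2026). The proof is in Appendix B, except for part 3, which is in Appendix D.

### 4.2 The Limits of Rotation

Our main result shows that large savings are confined to groups of the kind appearing in Theorem 1(1).

**Theorem 2 (Structure of tracked groups).** *Suppose a commuting-plus-rank-$K$ layer with $K\ge1$ and window $w$ tracks the finite group $G$. Put $n=172Kw$.*

1. *$G$ divides $P\times Q$, where $P$ and $Q$ are finite groups, $\deg P\le n$, $Q'$ is nilpotent, and every prime divisor of $|Q''|$ is at most $n$.*
2. *If $G$ is perfect, or if $Z(G')$ is trivial, then $\deg G\le n$.*
3. *If every prime divisor of $|G|$ exceeds $8Kw$, then $G$ is metabelian.*

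The factor $P$ is tracked without rotations in $n$ steps. The factor $Q$ can fail to be metabelian only at small primes. This exception cannot be removed (Appendix D).

Part 3 and Theorem 1 give an exact characterization in one regime. If all prime divisors of $|G|$ exceed $24$, then one Rose-GDN layer with $w=3$ tracks $G$ *if and only if* $G$ is metabelian.

The difficulty in Theorem 2 is that a layer need not implement a representation of $G$. It may implement a much larger group and leave the decoder to discard the excess. Our proof, in Appendix C, has three stages.

1. We extract a compact group $\Gamma$ that maps onto $G$. Swapping two input letters changes the transition by rank $O(Kw)$, so every commutator of $G$ has a lift that moves few dimensions.
2. In an irreducible representation of dimension much larger than $Kw$, taking a commutator with a random conjugate of such a lift moves any element much closer to the identity. Yet on a chief factor of $G$ that $G'$ does not centralize, the result stays nontrivial with probability at least $3/8$. Large representations therefore cannot carry these factors.
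3. We separate the small and large representations to obtain $P$ and $Q$.

Let $K_{\rm rot}(G)$ be the least $K\ge1$ for which a rotary layer with $w=1$ tracks $G$. Let $\delta(G)$ be the largest degree of a non-metabelian primitive quotient of $G$, with $\delta(G)=2$ if there is none. The *Frattini subgroup* is the intersection of all maximal subgroups.

**Corollary 1 (Optimal number of steps).**

1. *If $G$ is primitive, then either $G$ is metabelian and $K_{\rm rot}(G)\le2$, or*
$$\frac{\deg G}{172}\le K_{\rm rot}(G)\le\deg G .$$
2. *Every finite group satisfies $K_{\rm rot}(G)\ge\delta(G)/172$. If its Frattini subgroup is trivial, then also $K_{\rm rot}(G)\le\delta(G)$.*

*The lower bounds hold for all commuting-plus-rank-$K$ layers with $K\ge1$ and $w=1$.*

The second alternative in part 1 includes the symmetric groups $S_m$ for $m\ge4$ and all non-abelian simple groups. For these tasks, the correction must have rank proportional to the dimension of a dense solution.

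### 4.3 Coupling the Rotation Planes

Anonymous (2026) suggest couplings between rotation subspaces as future work. Even an input-independent coupling escapes Theorem 2.

**Proposition 1.** *Every subgroup of $S_m$ is tracked by one layer with $m$ heads of dimension $2m^2$ and transitions $\mathbf R(x_{t-1},x_t)^\top\mathbf U$. Here $\mathbf R$ is a block-diagonal rotation and $\mathbf U$ is a fixed orthogonal matrix.*

The proof, in Appendix D, adapts the compute-and-uncompute method of Bennett (1973).

## 5 Related Works

**One-layer expressivity.** Shakerinava et al. (2026) characterize the groups tracked by diagonal layers. Siems et al. (2026) show that one Complex KDA layer tracks every finite subgroup of $SO(3)$ but, under finite reachability and non-expansiveness, cannot track $S_5$. That obstruction uses the presence of at most one non-real eigenvalue pair on the unit circle, whereas a rotary head can have arbitrarily many. Howe (2026) relates the number of Householder factors to reflection length in the representation that a model learns. Jia (2026) and Shikder et al. (2026) describe tracking through division or covering by the transition group, and Lemma 2 below is a reduction of this kind. Theorem 2 bounds the tracked group in terms of the rank of the correction, with no bound on head dimension.

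**Depth and other transitions.** Three or four delta-rule layers track any finite group by buffering blocks of input and applying lookup tables to them (Peng et al., 2025; Siems et al., 2025; 2026). We therefore study the cost in delta steps at depth one. Spreading reflections over consecutive tokens, as in Theorem 1(2), is an idea from these constructions. Zhang (2026) records the additive growth of the correction rank, which we use in Lemma 2. Permutation-diagonal models (Terzić et al., 2025) have non-commuting structured parts and lie outside Theorem 2.

**Group-theoretic methods.** Our constructions rest on the wreath-product embedding of Magnus (1939). The deletion argument for nilpotent groups is classical in the theory of varieties (Neumann, 1967, §33). Shrinking a nearest-to-identity element by commutators comes from the Bieberbach–Frobenius proof of Jordan's theorem. We replace its operator-norm estimate by an average over conjugates, which applies to low-rank elements far from the identity. Lemma 4 is a permutation version of the $5/8$ bound on commuting probability (Gustafson, 1973).

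## 6 Concluding Remarks

Rotations and the delta rule together are stronger than either alone, because the rotation can direct the delta step. This reduces the number of steps for metabelian groups from unbounded to constant. For perfect groups and all non-metabelian primitive groups, any commuting gate changes that number by at most a constant factor.

**Limitations and future work.** The constant $172$ is not optimized, and Theorem 2 does not decide small cases such as $S_5$. Our upper and lower bounds need not match when the Frattini subgroup is nontrivial, since Theorem 1(1) depends on the nilpotency class. The results assume exact arithmetic and the full group as alphabet. The constructions use many heads, and we make no claim about learnability. An analogue of Theorem 2 for larger orthogonal blocks remains open.

---

## A Additional Background

The lower central series is given by $\gamma_1(H)=H$ and $\gamma_{i+1}(H)=[\gamma_i(H),H]$. A group is nilpotent of class at most $c$ if $\gamma_{c+1}(H)$ is trivial. For finite $H$, the series stabilizes at a subgroup $\gamma_\infty(H)$. A *chief factor* of $G$ is a quotient $Y/Y_1$ of normal subgroups $Y_1<Y$ of $G$ with no normal subgroup of $G$ strictly between them.

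We use the following published results.

**(F1)** A compact topological monoid $\mathcal M$ contains an idempotent $\iota$ such that $\iota\mathcal M\iota$ is a compact group (Hofmann & Mostert, 1966).

**(F2)** A compact Lie group has no infinite strictly descending chain of closed subgroups, and it contains a finite subgroup meeting every connected component (Borel & Serre, 1964; Hofmann & Morris, 1998). Hence a continuous homomorphism onto a finite group remains onto when restricted to some finite subgroup.

**(F3)** Let $Q\to H$ be a surjection of finite groups such that no proper subgroup of $Q$ maps onto $H$. Then the kernel lies in the Frattini subgroup of $Q$. Consequently $|Q|$ and $|H|$ have the same prime divisors, and $Q'$ is nilpotent whenever $H'$ is (Huppert, 1967, III.3).

**(F4)** If $p>2d+1$ is prime, every finite subgroup of $GL_d(\mathbb C)$ has a normal abelian Sylow $p$-subgroup (Feit & Thompson, 1961). This property passes to products, subgroups and quotients.

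**(F5)** If $\chi$ is an irreducible character of a finite group $G$, then $\chi(1)$ divides $|G|$. For independent uniform $x,y\in G$, Frobenius's formula gives $\mathbb E\,\chi([x,y])=1/\chi(1)$ (Isaacs, 1976, Ch. 3).

**(F6)** If an element of a free group $\mathcal F$ becomes trivial upon deleting any one of $l$ distinct generators, then it lies in $\gamma_l(\mathcal F)$ (Neumann, 1967, §33).

**(F7)** By Jordan's theorem, a finite subgroup of $GL_n(\mathbb C)$ has an abelian normal subgroup whose index is bounded in terms of $n$ (Isaacs, 1976, Ch. 14).

## B Proof of Theorem 1, Parts 1 and 2

### B.1 Proof of Lemma 1

Adding a fixed coordinate if necessary, assume that $n$ is even. The state of the first head is a function $\mathbf h:A\to\mathbb R^n$. Initialize every cell to a vector $\mathbf z$ with trivial stabilizer in $\Lambda$.

At time $t$, first multiply each cell $b$ by $\lambda(-b,\omega_t)$. By (3), this orthogonal map is a product of at most $K$ reflections. Then shift the cells by $a(x_t)$. The combined update is

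$$\mathbf h_t(b)=\mathbf h_{t-1}\big(b+a(x_t)\big)\,\lambda\big(-b-a(x_t),\omega_t\big). \tag{4}$$

Under the identification $\mathbb R^n=\mathbb C^{n/2}$, the shifts are commuting unitary maps. In one fixed real orthonormal basis they are therefore all block-diagonal rotations. Reflections remain reflections in this basis, so the update has the form (2).

The second head starts with a single nonzero cell and applies only the shifts. Its state determines $\varphi_t$. Putting $b=-\varphi_t$ in (4) and using induction gives

$$\mathbf h_t(-\varphi_t)=\mathbf z\prod_{s\le t}\lambda(\varphi_{s-1},\omega_s).$$

This determines the product because $\mathbf z$ has trivial stabilizer. Every cell of the first head stays in the finite set $\mathbf z\Lambda$. ∎

### B.2 Nilpotent Commutator Subgroups

Let $A_0=G/G'$, write $\bar x$ for the image of $x$, and put $\varphi_t=\sum_{s\le t}\bar x_s$. Choose a section $\sigma:A_0\to G$ with $\sigma(0)=e$. Label each *edge* $(b,x)\in A_0\times G$ by

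$$\eta(b,x)=\sigma(b)\,x\,\sigma(b+\bar x)^{-1}\in G'.$$

Telescoping gives

$$g_t=\Big(\prod_{s\le t}\eta(\varphi_{s-1},x_s)\Big)\sigma(\varphi_t). \tag{5}$$

Let $\mathcal F$ be the free group on the edges, and extend $\eta$ to a homomorphism $\mathcal F\to G'$. An input word defines $u_t=\prod_{s\le t}(\varphi_{s-1},x_s)\in\mathcal F$. For a set $E$ of edges, let $r_E$ be the endomorphism of $\mathcal F$ that deletes all edges outside $E$.

**The heads.** Put $n=\deg G'$. Write $G'$ as a quotient of a finite subgroup of a product of copies of $O(n)$, and lift every label to that subgroup. For each $E$ with $|E|\le c$ and each copy of $O(n)$, apply Lemma 1. Use the corresponding components of the lifted labels on $E$, and the identity on all other edges. Condition (3) holds with $K=cn$. The resulting layer determines $\varphi_t$ and all values $\eta(r_Eu_t)$ with $|E|\le c$.

**These values determine the product.** Suppose two inputs give the same values. Let $u=u_t(u'_{t'})^{-1}$, where $u_t$ and $u'_{t'}$ are their elements of $\mathcal F$. We show by induction on $|E|$ that $\eta(r_Eu)=e$ for every $E$. This holds for $|E|\le c$ by assumption.

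Let $E=\{\xi_1,\dots,\xi_l\}$ with $l>c$, and let $\partial_i$ be the endomorphism deleting $\xi_i$. Define

$$v_0=r_Eu,\qquad v_i=v_{i-1}\,(\partial_iv_{i-1})^{-1}.$$

The $\partial_i$ are commuting idempotents, so $\partial_jv_i$ is trivial for $j\le i$. By (F6), $v_l\in\gamma_l(\mathcal F)$, and hence $\eta(v_l)=e$.

On the other hand, $v_l$ is $v_0$ times a product of elements $(r_{E_1}u)^{\pm1}$ with $E_1\subsetneq E$. The induction hypothesis gives $\eta(v_0)=\eta(v_l)=e$.

Taking $E$ to be the set of all edges and using (5) proves part 1. For metabelian $G$, we may take $c=1$, and $\deg G'\le2$. ∎

### B.3 Metabelian Groups with One Step

Let $m\ge2$ be a multiple of the exponent of the abelian group $G'$. Note that $\eta(b,e)=e$. By (5), it suffices to recover the endpoint of the walk on $A_0$ and, modulo $m$, the number of traversals of each edge $(b,x)$ with $x\ne e$.

We enlarge the pointer by a clock:

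$$A=A_0\times\mathbb Z_{m|A_0|},\qquad a(x)=(\bar x,1),\qquad \varphi_t=\sum_{s\le t}a(x_s).$$

For $b\in A$ and $x,y\in G$, define

$$N_t(b,x,y)=\#\{1\le s\le t:\ \varphi_{s-1}=b,\ x_{s-1}=x,\ x_s=y\}.$$

**Counting changes of letter.** Fix $b$ and $x\neq y$. Let $\mathbf H_1,\mathbf H_2$ be planar reflections whose product has order $m$. With $*$ denoting any letter, set

$$\lambda\big(b,(*,x,y)\big)=\mathbf H_1,\qquad \lambda\big(b+a(y),(x,y,*)\big)=\mathbf H_2,$$

and let all other labels be $\mathbf I$. No window matches both patterns, since its middle letter would equal both $x$ and $y$. Thus (3) holds with $K=1$.

Each occurrence counted by $N=N_t(b,x,y)$ triggers $\mathbf H_1$, and then $\mathbf H_2$ on the next token. No other event triggers either reflection. The accumulated product is therefore $(\mathbf H_1\mathbf H_2)^N$ or $(\mathbf H_1\mathbf H_2)^{N-1}\mathbf H_1$. The determinant distinguishes the two cases, and in each the product determines $N$ modulo $m$. We include the heads of Lemma 1 for all $b$ and all $x\ne y$.

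**Recovering the edge counts.** Fix $x\ne e$, and let

$$f(b)=\#\{1\le s\le t:\ \varphi_{s-1}=b,\ x_s=x\}.$$

Classify each occurrence of $x$ by its preceding letter, and then by its following letter. Since $x_0=e\neq x$, this gives

$$f(b)=\sum_yN_t(b,y,x),\qquad f(b-a(x))=\sum_yN_t(b,x,y)+\mathbf 1\{x_t=x,\ \varphi_t=b\}.$$

The terms with $y=x$ cancel on subtraction. Hence the state and the current token determine $f(b-a(x))-f(b)$ modulo $m$ for all $b$.

Take two inputs with the same state and current token. The difference of their functions $f$, reduced modulo $m$, is invariant under translation by $a(x)$. It is thus invariant under translation by $|A_0|\,a(x)=(0,|A_0|)$, an element of order $m$.

Each fibre $\{b_0\}\times\mathbb Z_{m|A_0|}$ splits into orbits of size $m$ under this translation. The difference therefore sums to zero modulo $m$ on every fibre. The sum of $f$ over this fibre is the number of traversals of the edge $(b_0,x)$. So the two inputs have the same edge counts modulo $m$ and the same endpoint, and hence the same product. ∎

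## C Proof of Theorem 2

Throughout, $k=Kw$.

### C.1 A Compact Group with Low-Rank Commutators

**Lemma 2.** *Suppose a commuting-plus-rank-$K$ layer with window $w$ tracks $G$. Then there are Euclidean spaces $U_j$, a closed subgroup $\Gamma\le\prod_jO(U_j)$, and a continuous surjective homomorphism $\pi:\Gamma\to G$ with the following properties.*

1. *For all $x,y\in G$, there is $c_{x,y}\in\pi^{-1}([x,y])$ such that $c_{x,y}-\mathbf I$ has rank at most $4k$ on every $U_j$.*
2. *If the layer is rotation-free with $K$ steps, every $x\in G$ has a lift $\tilde x$ such that $\tilde x-\mathbf I$ has rank at most $k$ on every $U_j$.*

*Proof.* Restrict the input to concatenations of blocks $x\,e^{w-1}$. Each block is preceded by $w-1$ identity letters, so it induces an affine map $F_x$ of the joint state that depends only on $x$.

Let $X_g$ be the closure of the set of states reached by block words with product $g$. These sets are nonempty and compact. They are also disjoint. Indeed, appending the block $e^w$ makes the final windows equal, so states with different products are at distance at least $\varepsilon$ after the Lipschitz map $F_e$. Put $X=\bigcup_gX_g$. Then $X_gF_x\subseteq X_{gx}$.

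Let $X^j$ be the projection of $X$ to head $j$, and let $V_j$ be its affine hull. Let $\mathcal M$ be the closure of the monoid generated by the maps $F_x$ on $\prod_jV_j$. Every element maps each bounded set $X^j$ into itself, and $X^j$ contains an affine basis of $V_j$. Hence $\mathcal M$ is compact.

For $s\in\mathcal M$, define $\pi(s)$ by $\mathbf h_0s\in X_{\pi(s)}$. This map is locally constant and onto. It is a homomorphism on a dense submonoid, and so on all of $\mathcal M$.

By (F1), choose an idempotent $\iota$ for which $\Gamma=\iota\mathcal M\iota$ is a compact group. Since $\pi(\iota)=e$, we have $\pi(\Gamma)=G$. The group $\Gamma$ acts faithfully on the product of the affine spaces $V_j\iota$. Averaging gives a fixed point in each of them and an invariant inner product on its direction space $U_j$. Thus $\Gamma$ embeds in $\prod_jO(U_j)$.

For part 1, put

$$c_{x,y}=(\iota F_yF_x\iota)^{-1}(\iota F_xF_y\iota),$$

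so that $\pi(c_{x,y})=[x,y]$. By telescoping, a product of $2w$ transitions differs from the product of their commuting parts by a matrix of rank at most $2k$. The products of commuting parts for $F_xF_y$ and $F_yF_x$ coincide. In each head, the linear parts of these two maps therefore differ by rank at most $4k$. Multiplying by $\iota$ and by an element of $\Gamma$ does not increase this rank.

For part 2, put $\tilde x=\iota F_x\iota$. On $U_j$ it equals $\alpha\mathbf I$ plus a matrix of rank at most $k$, for some $\alpha\ge0$. If $\dim U_j\le k$, there is nothing to prove. Otherwise $\alpha$ is an eigenvalue of an orthogonal map, so $\alpha=1$. ∎

**Lemma 3.** *If $u,v\in G$ have lifts that differ from $\mathbf I$ by rank at most $r\ge1$ on every $U_j$, then $\deg\langle u,v\rangle\le2r$. In particular, any two commutators of $G$ generate a group of degree at most $8k$.*

*Proof.* The closed subgroup generated by the lifts fixes a subspace of codimension at most $2r$ in each $U_j$. It acts faithfully on the product of the orthogonal complements. By (F2), one of its finite subgroups maps onto $\langle u,v\rangle$. ∎

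### C.2 Random Commutators Move Points

**Lemma 4.** *Let $G$ act transitively on a finite set $\Omega$, with $G'$ acting nontrivially. For every $z\in\Omega$ and independent uniform $x,y\in G$, the commutator $[x,y]$ moves $z$ with probability at least $3/8$.*

*Proof.* Write the permutation character as $\sum_\chi m_\chi\chi$. Its one-dimensional constituents span the $G'$-invariant functions. Their total multiplicity $l$ is therefore the number of $G'$-orbits. These orbits have equal size, which is at least two, so $l\le|\Omega|/2$.

For every other constituent, $1/\chi(1)\le\chi(1)/4$. By (F5), the expected number of fixed points of $[x,y]$ is

$$\sum_\chi\frac{m_\chi}{\chi(1)}\le l+\frac{|\Omega|-l}{4}\le\frac58|\Omega|.$$

The distribution of $[x,y]$ is invariant under conjugation, so all points are fixed with the same probability. ∎

### C.3 Large Representations

Decompose the complexifications of the $U_j$ into irreducible unitary representations of $\Gamma$, which we call *constituents*. They are jointly faithful, and each satisfies

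$$\operatorname{rank}\big(\rho(c_{x,y})-\mathbf I\big)\le4k .$$

Call a constituent *small* if its dimension is at most $256k/3$, and *large* otherwise.

**Lemma 5.** *Let $Y$ be a normal subgroup of $G$ with $[Y,G']=Y$. Let $\tilde Y$ be minimal among the closed normal subgroups of $\Gamma$ with $\pi(\tilde Y)=Y$. Then $\tilde Y$ acts trivially in every large constituent.*

*Proof.* Let $\rho$ be a constituent of dimension $d$ that is nontrivial on $\tilde Y$. We show that $\rho$ is small.

By minimality, $\pi(\tilde Y\cap\ker\rho)$ is a proper subgroup of $Y$, and it is normal in $G$. Enlarge it to a normal subgroup $Y_1$ of $G$ such that $Y/Y_1$ is a chief factor. Since $[Y,G']=Y$, the group $G'$ acts nontrivially on $Y/Y_1$.

The set

$$\mathcal B=\{b\in\tilde Y:\ \pi(b)\notin Y_1\}$$

is nonempty, compact and disjoint from $\ker\rho$. Choose $b\in\mathcal B$ minimizing $\|\rho(b)-\mathbf I\|_F$, and put $\mathbf X=\rho(b)-\mathbf I\neq\mathbf 0$.

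Draw $x,y\in G$ uniformly and $\gamma\in\Gamma$ from Haar measure, all independently. Put $c=\gamma^{-1}c_{x,y}\gamma$. Then $[b,c]\in\tilde Y$, and $\pi(c)$ has the distribution of $[x,y]$. We estimate the distance of $\rho([b,c])$ from the identity in two ways.

**Lower bound.** Let $\Omega$ be the orbit of $\pi(b)Y_1$ under conjugation by $G$. It generates the chief factor $Y/Y_1$, so $G'$ acts nontrivially on $\Omega$. By Lemma 4, $\pi(c)$ moves $\pi(b)Y_1$ with probability at least $3/8$. In that event $[b,c]\in\mathcal B$. The choice of $b$ gives

$$\mathbb E\,\|\rho([b,c])-\mathbf I\|_F^2\ge\tfrac38\|\mathbf X\|_F^2. \tag{6}$$

**Upper bound.** Let $\boldsymbol\Pi$ be the orthogonal projection onto the range of $\rho(c)-\mathbf I$. The matrix $\mathbf X_0=(\mathbf I-\boldsymbol\Pi)\mathbf X(\mathbf I-\boldsymbol\Pi)$ commutes with $\rho(c)$. Moreover,

$$\mathbf X-\mathbf X_0=\boldsymbol\Pi\mathbf X+(\mathbf I-\boldsymbol\Pi)\mathbf X\boldsymbol\Pi$$

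is an orthogonal decomposition. Unitary invariance of the norm yields

$$\begin{aligned}\|\rho([b,c])-\mathbf I\|_F^2&=\|\rho(c)^{-1}\mathbf X\rho(c)-\mathbf X\|_F^2\\&\le4\|\mathbf X-\mathbf X_0\|_F^2\\&\le4\|\boldsymbol\Pi\mathbf X\|_F^2+4\|\mathbf X\boldsymbol\Pi\|_F^2 .\end{aligned}$$

The last two squared norms are $\operatorname{tr}(\boldsymbol\Pi\mathbf X\mathbf X^*)$ and $\operatorname{tr}(\boldsymbol\Pi\mathbf X^*\mathbf X)$, so they are linear in $\boldsymbol\Pi$. For fixed $x$ and $y$, Schur's lemma gives $\mathbb E_\gamma\boldsymbol\Pi=(\operatorname{rank}\boldsymbol\Pi/d)\,\mathbf I$, and this rank is at most $4k$. Hence

$$\mathbb E\,\|\rho([b,c])-\mathbf I\|_F^2\le\frac{32k}{d}\|\mathbf X\|_F^2. \tag{7}$$

Comparing (6) and (7) gives $d\le256k/3$. ∎

### C.4 The Product Decomposition

Let $\tilde N$ be the common kernel of the small constituents. Then $\Gamma/\tilde N$ embeds in a product of unitary groups $U(d)\le O(2d)$ with

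$$2d+1\le\frac{512k}{3}+1\le172k=n. \tag{8}$$

Put $Y=\gamma_\infty(G')$. This subgroup is normal in $G$ and satisfies $[Y,G']=Y$. Choose $\tilde Y$ as in Lemma 5, which is possible by (F2). An element of $\tilde Y\cap\tilde N$ acts trivially in all constituents, so this intersection is trivial.

By (F2), some finite subgroup of $\Gamma/\tilde Y$ maps onto $G/Y$. Let $Q_0$ be one of least order. The commutator subgroup $G'/Y$ of $G/Y$ is nilpotent, so $Q_0'$ is nilpotent by (F3).

The preimage of $Q_0$ in $\Gamma$ is a closed subgroup that maps onto $G$. By (F2), it contains a finite subgroup $S$ with $\pi(S)=G$. Let $P$ and $Q\le Q_0$ be the images of $S$ in $\Gamma/\tilde N$ and $\Gamma/\tilde Y$. Since $\tilde Y\cap\tilde N$ is trivial, $S$ embeds in $P\times Q$.

Thus $G$ divides $P\times Q$, where $Q'$ is nilpotent and, by (8), $\deg P\le n$.

### C.5 Removing Large Primes from $Q''$

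Regard $S$ as a subgroup of $P\times Q$, and fix a prime $p>n$. By (8) and (F4), $P$ has a normal abelian Sylow $p$-subgroup $P_p$. Let $Q_p$ be the Sylow $p$-subgroup of the nilpotent group $Q'$.

Then $S_p=S'\cap(P_p\times Q_p)$ is a normal Sylow $p$-subgroup of $S'$, and it projects onto $Q_p$. Since $P_p$ is abelian,

$$[S_p,S_p]=\{e\}\times[Q_p,Q_p]. \tag{9}$$

The image $G_p=\pi(S_p)$ is the normal Sylow $p$-subgroup of $G'$. Three observations show that it is abelian.

1. The nilpotent group $G'/Y$ is generated by the images of the commutators of $G$. Hence $G_p$ is generated by $Y\cap G_p$ together with the $p$-parts of those commutators.
2. The subgroup $\gamma_\infty(S')$ maps onto $Y$ and lies in $P\times\{e\}$. Its Sylow $p$-subgroup lies in $P_p\times\{e\}$ and so centralizes $S_p$. Hence $Y\cap G_p$ is central in $G_p$.
3. By Lemma 3, any two commutators generate a group of degree at most $8k$. Since $p>16k+1$, this group has a normal abelian Sylow $p$-subgroup by (F4). Hence the $p$-parts of the two commutators commute.

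It follows that $\pi$ kills the subgroup (9), which lies in $S$ and is normal in $P\times Q$. We may therefore replace $Q$ by its quotient by $\prod_{p>n}[Q_p,Q_p]$, and $G$ still divides $P\times Q$. Because $Q'$ is the direct product of its Sylow subgroups, the new $Q''$ has no prime divisor above $n$. This proves part 1.

### C.6 Parts 2 and 3

**Perfect groups.** If $G$ is perfect, then $Y=G$ in Appendix C.4. Thus $Q_0$ is trivial, $G$ divides $P$, and $\deg G\le n$.

**Trivial $Z(G')$.** Put $N=\pi(\tilde N)$. By (F2) and (8), $\deg(G/N)\le n$.

Suppose $N\cap G'$ is nontrivial. It then contains a minimal normal subgroup $M$ of $G$. Since $Z(G')$ is trivial, $[M,G']$ is nontrivial, and so it equals $M$. Inside $\tilde N\cap\pi^{-1}(M)$, choose a closed normal subgroup $\tilde M$ of $\Gamma$ that is minimal subject to $\pi(\tilde M)=M$.

By Lemma 5, $\tilde M$ acts trivially in the large constituents. It also acts trivially in the small ones, because it lies in $\tilde N$. Hence $\tilde M$ is trivial, a contradiction.

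So $G$ embeds in $G/N\times G/G'$, and $\deg G\le\max(n,2)=n$. This proves part 2.

**Large prime divisors.** Suppose every prime divisor of $|G|$ exceeds $8k$, and let $H$ be generated by two commutators. By Lemma 3, $H$ is a quotient of a finite subgroup $\Lambda$ of a product of copies of $O(8k)$. Choose $\Lambda$ of least order.

By (F3), every prime divisor of $|\Lambda|$ exceeds $8k$. By (F5), every irreducible representation of $\Lambda$ of dimension at most $8k$ is then one-dimensional. Hence $\Lambda$ is abelian, and so is $H$. All commutators of $G$ thus commute, which proves part 3. ∎

## D Remaining Proofs

**Theorem 1, part 3.** The group $\mathrm{AGL}(1,p)$ is generated by two elements. By Lemmas 2(2) and 3, it is a quotient of a finite subgroup $\Lambda$ of a product of copies of $O(l)$, where $l=2Kw$.

Suppose $l<(p-1)/2$. By (F4), $\Lambda$ has a normal abelian Sylow $p$-subgroup $B$, which maps onto the translations $\mathbb Z_p$. Choose $\gamma\in\Lambda$ that acts on the translations as multiplication by a primitive root $\zeta$.

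In each factor $O(l)$, conjugation by $\gamma$ permutes the at most $l$ characters of $B$ that occur there. Each of them is therefore fixed by $\gamma^i$ for some $1\le i\le l$. These characters jointly separate the points of $B$, so the endomorphism $\prod_{i=1}^{l}(\gamma^i-1)$ of $B$ is zero.

On the quotient $\mathbb Z_p$, this endomorphism is multiplication by $\prod_{i=1}^l(\zeta^i-1)$. That number is nonzero because $l<p-1$, a contradiction. Hence $Kw\ge(p-1)/4$. ∎

**Corollary 1.** In a primitive permutation group, a nontrivial abelian normal subgroup is transitive and hence equals its own centralizer. If $G$ is primitive and $Z(G')$ is nontrivial, it follows that $G'\le Z(G')$, so $G$ is metabelian. Theorem 2(2) therefore applies to every non-metabelian primitive group. The upper bounds in part 1 come from Theorem 1(1) and Section 3.1.

For part 2, the lower bound follows because quotients of a tracked group are tracked. For the upper bound, the Frattini subgroup is the intersection of the normal cores of the maximal subgroups. If it is trivial, $G$ embeds in the product of its primitive quotients. Track the metabelian ones with two steps and the others with at most $\delta(G)$ steps. Finite subgroups of $O(2)$ are metabelian, so $\delta(G)\ge2$ and $\delta(G)$ steps suffice overall. ∎

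**The factor $Q$ cannot always be metabelian.** Let $D\le O(2)$ be dihedral of order eight, let $q$ be an odd prime, and put $G_q=D\wr\mathbb Z_q$. The subgroup $G_q'\le D^q$ has class and degree at most two. By Theorem 1(1), four rotary steps track $G_q$ for every $q$.

Fix $n$. By (F7), there is an integer $J\ge1$ such that all groups of degree at most $n$ satisfy $[x^J,y^J]=e$. Every divisor of $P\times Q$ with $\deg P\le n$ and $Q$ metabelian therefore satisfies

$$\big[[x^J,y^J],[u,v]\big]=e. \tag{10}$$

Let $q>J$, and let $\tau$ generate $\mathbb Z_q$. Take $f,f_1\in D^q$ supported at coordinate zero, with non-commuting values there. The elements $\tau$ and $f^{-1}\tau f$ have order $q$, so they are $J$th powers.

Their commutator equals $[\tau,[\tau,f]]$, whose coordinate zero is congruent to $f(0)$ modulo $Z(D)$. Coordinate zero of $[\tau,f_1]$ is $f_1(0)$. These two commutators do not commute, so $G_q$ violates (10). ∎

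**Proposition 1.** Let $S_m$ act on the set $\mathbb Z_m$, and write $i^x$ for the image of $i$ under $x$. Use the state space $\mathbb C^{\mathbb Z_m\times\mathbb Z_m}$, of real dimension $2m^2$.

The coordinate permutations $(i,j)\mapsto(i,j+f(i))$, over all functions $f:\mathbb Z_m\to\mathbb Z_m$, commute. They are therefore block-diagonal rotations in one fixed real orthonormal basis. Let $\mathbf U$ be the swap $(i,j)\mapsto(j,i)$.

At time $t$, apply the rotation given by

$$f(i)=i^{x_t}-i^{x_{t-1}^{-1}},$$

followed by $\mathbf U$. Start a head at the basis vector $(i_0,i_0)$, and put $i_{-1}=i_0$ and $i_t=i_{t-1}^{x_t}$. Then $f(i_{t-1})=i_t-i_{t-2}$, so the two maps send

$$(i_{t-1},i_{t-2})\mapsto(i_{t-1},i_t)\mapsto(i_t,i_{t-1}).$$

One head for each $i_0\in\mathbb Z_m$ determines the permutation $g_t$. ∎
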